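# A Short Proof of the Ker–Ergün Theorem on Empirical Bayes Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof that the empirical Bayes kernel density estimator differs from the standard kernel estimator by $O_p(n^{-4/5})$. As in the original theorem, the result is pointwise, the number of densities is fixed, and the bandwidths are of order $n^{-1/5}$. The densities need only be continuous and not all equal at the point considered. One use of the continuous mapping theorem replaces the original expansion of the between-unit variance and also yields the leading term of the difference. A counterexample shows that the rate can fail where all the densities cross.

**Keywords**: shrinkage estimator, kernel estimator, continuous mapping theorem

# 1 Introduction

When several related densities are to be estimated, each sample may carry information about the other densities. Ker and Ergün (2004) use this information by shrinking each kernel estimate, point by point, toward the average of all the estimates. Their main result (Theorem 1) is that the shrinkage is asymptotically negligible when the density values differ. It moves the kernel estimate by $O_p(n^{-4/5})$, whereas the error of that estimate is typically of order $n^{-2/5}$.

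The only earlier proof we know of is theirs. It rests on a lemma that centers the between-unit sum of squares at the true density values, splits it into three sums, expands two of these again, and finds the order of each piece from the rate of the kernel estimator. The lemma concludes that the estimated between-unit variance $\hat\tau^2$ is $O_p(1)$. Because the theorem divides by $\hat\tau^2+\hat\sigma_i^2$, a lower bound is what is actually needed, and that step is left implicit.

This note dispenses with the lemma. The statistic $\hat\tau^2$ is a continuous function of quantities with known limits, so its limit is found by substitution, and this limit is positive. The argument has three advantages. First, nothing is expanded and no cross terms arise. Second, it uses consistency of the kernel estimator instead of its rate, so bias calculations and derivatives of the densities play no part. Third, it justifies the division and identifies the leading term in the same step.

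The tools are standard. The continuous mapping theorem is Theorem 2.3 of van der Vaart (1998), and the form (1) of the estimator below is taken from Ker and Ergün's proof. At a fixed point their estimator is of the type studied by Fay and Herriot (1979), with the moment estimator of Prasad and Rao (1990). In that literature, the principle that shrinkage disappears with the sampling variance is familiar from work on design consistency; see Rao and Molina (2015) and, for hierarchical Bayes estimators, Lahiri and Mukherjee (2007). Section 2 recalls the estimator and Section 3 proves the theorem. Section 4, which the proof does not use, treats points where all the densities agree.

# 2 The Estimator

Fix a point $x$ and a number of units $Q\ge2$. Unit $j$ supplies a random sample $X_{j1},\dots,X_{jn_j}$ from a density that is continuous at $x$, where $n_j/n\to1$. Following Ker and Ergün, we write $f_j$ for the value of this density at $x$. Their scenario (ii) is that $f_j\ne f_k$ for $j\ne k$. The kernel estimate of $f_j$ is

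$$\hat f_j=\frac1{n_j}\sum_{k=1}^{n_j}Y_{jk},\qquad Y_{jk}=\frac1{h_j}K\left(\frac{x-X_{jk}}{h_j}\right).$$

The bandwidths $h_j=h_j(n)$ are nonrandom and of exact order $n^{-1/5}$. The kernel $K$ is a bounded, integrable Borel function with $\int K=1$ and $|tK(t)|\to0$ as $|t|\to\infty$. Put $R=\int K^2$.

Given estimates $\hat\sigma_j^2$ of the variances of the $\hat f_j$, let

$$\hat\mu=\frac1Q\sum_{j=1}^Q\hat f_j,\qquad \hat s^2=\frac1d\sum_{j=1}^Q(\hat f_j-\hat\mu)^2,\qquad \hat\tau^2=\hat s^2-\frac1Q\sum_{j=1}^Q\hat\sigma_j^2.$$

The divisor $d$ may be $Q-1$ or $Q$, and $\hat\tau^2$ may be replaced by its positive part. The empirical Bayes estimator gives weight $\hat\sigma_i^2/(\hat\tau^2+\hat\sigma_i^2)$ to $\hat\mu$ and the remaining weight to $\hat f_i$. That is,

$$\tilde f_i=\hat f_i+\hat\sigma_i^2\,\frac{\hat\mu-\hat f_i}{\hat\tau^2+\hat\sigma_i^2}.\tag{1}$$

If the denominator is zero, we set $\tilde f_i=\hat f_i$.

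## 2.1 Consistency and Variance Estimation

Ker and Ergün take $\hat\sigma_j^2$ from either the asymptotic variance formula or the bootstrap. We need only two facts about the individual units:

$$\hat f_j\xrightarrow{p}f_j\quad\text{and}\quad\hat\sigma_j^2=O_p(n^{-4/5}),\qquad j=1,\dots,Q.\tag{2}$$

The original proof takes both as known. We check them for completeness.

Parzen (1962) showed that, for a kernel as above, at a continuity point of the density, and with $h_j\to0$,

$$E\hat f_j\to f_j\qquad\text{and}\qquad n_jh_j\operatorname{Var}\hat f_j\to Rf_j.$$

Since $n_jh_j$ is of exact order $n^{4/5}$, we have $\operatorname{Var}\hat f_j=O(n^{-4/5})$, and Chebyshev's inequality gives the first fact.

The second is then immediate for the asymptotic variance $Rf_j/(n_jh_j)$ and for its plug-in version $R\hat f_j/(n_jh_j)$. The bootstrap variance is $n_j^{-2}\sum_k(Y_{jk}-\hat f_j)^2$. It is nonnegative with mean $(1-1/n_j)\operatorname{Var}\hat f_j$, so Markov's inequality gives the second fact here as well. The same applies to its unbiased Monte Carlo estimate from two or more resamples, which is nonnegative and has the same mean.

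# 3 Asymptotic Properties

Let $\bar f=Q^{-1}\sum_jf_j$ and $s^2=d^{-1}\sum_j(f_j-\bar f)^2$.

**Theorem 1.** *Assume (2), which holds in the setting of Section 2. If the values $f_1,\dots,f_Q$ are not all equal, and in particular in scenario (ii), then for each $i$*

$$\tilde f_i-\hat f_i=\hat\sigma_i^2\left(\frac{\bar f-f_i}{s^2}+o_p(1)\right)=O_p(n^{-4/5}).$$

*Proof.* Both $\hat\mu-\hat f_i$ and $\hat\tau^2+\hat\sigma_i^2$ are fixed continuous functions of the vector $(\hat f_1,\dots,\hat f_Q,\hat\sigma_1^2,\dots,\hat\sigma_Q^2)$. By (2), this vector converges in probability to $(f_1,\dots,f_Q,0,\dots,0)$. There the two functions equal $\bar f-f_i$ and $s^2$, and $s^2>0$ because the $f_j$ are not all equal. Their ratio is therefore continuous at the limit point, so

$$\frac{\hat\mu-\hat f_i}{\hat\tau^2+\hat\sigma_i^2}\xrightarrow{p}\frac{\bar f-f_i}{s^2}.$$

Multiply by $\hat\sigma_i^2=O_p(n^{-4/5})$ and use (1). $\square$

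Theorem 1 contains the theorem of Ker and Ergün, for either divisor and with or without the positive part. Their conclusion about the estimation error follows at once: under the hypotheses of the theorem, $\hat f_i-f_i=O_p(n^{-2/5})$ implies $\tilde f_i-f_i=O_p(n^{-2/5})$.

The exponent $4/5$ cannot be improved. With the plug-in variance, the theorem gives

$$n_ih_i(\tilde f_i-\hat f_i)\xrightarrow{p}\frac{Rf_i(\bar f-f_i)}{s^2},$$

and this limit is nonzero whenever $f_i>0$ and $f_i\ne\bar f$.

Note that the data enter the proof only through (2). The samples may thus be dependent across units. Data-driven bandwidths, variable kernels, and transformation estimators are covered whenever they satisfy (2).

# 4 Results at Crossing Points

Scenario (ii) is a condition on the density values at $x$. One might ask whether it is enough for the densities to differ as functions. It is not.

**Proposition 1.** *Suppose the densities have bounded continuous second derivatives and $f_1=\dots=f_Q=a>0$ at $x$. Take independent samples of size $n$, the standard Gaussian kernel, $h_j=n^{-1/5}$, plug-in variances, and the positive part of $\hat\tau^2$. Then $n^{2/5}(\tilde f_i-\hat f_i)$ converges in distribution to an almost surely nonzero limit. In particular, $\tilde f_i-\hat f_i$ is not $O_p(n^{-4/5})$.*

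*Proof.* Put $v=Ra$, so that $n^{4/5}\hat\sigma_j^2=R\hat f_j\xrightarrow{p}v$. The variable $n^{2/5}(\hat f_j-E\hat f_j)$ is a sum of independent centered terms, each bounded by a constant times $n^{-2/5}$, and its variance tends to $v$. By Lindeberg's theorem it converges in distribution to $N(0,v)$. Taylor's theorem and dominated convergence give $n^{2/5}(E\hat f_j-a)\to f_j''(x)/2$. Hence the variables $n^{2/5}(\hat f_j-a)$ converge jointly to independent normal variables $Z_j$, each with variance $v$.

Write $\bar Z=Q^{-1}\sum_jZ_j$ and $S^2=d^{-1}\sum_j(Z_j-\bar Z)^2$. By (1) and the continuous mapping theorem,

$$n^{2/5}(\tilde f_i-\hat f_i)\ \Rightarrow\ \frac{v(\bar Z-Z_i)}{\max(S^2,v)}.$$

The limit is almost surely nonzero because $\bar Z-Z_i$ is normal with variance $v(1-1/Q)>0$. $\square$

The densities $N(-1,1)$ and $N(1,1)$ at $x=0$ are an example. Even at such a point, however, the positive-part estimator stays within $O_p(n^{-2/5})$ of the kernel estimator.

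**Proposition 2.** *Suppose the positive part of $\hat\tau^2$ is used and every $\hat\sigma_j^2\ge0$. Then, for any data,*

$$(\tilde f_i-\hat f_i)^2\le Q\max_j\hat\sigma_j^2.$$

*Under (2), therefore, $\tilde f_i-\hat f_i=O_p(n^{-2/5})$ whatever the values $f_1,\dots,f_Q$.*

*Proof.* We may assume the denominator in (1) is positive. Let $m=\max_j\hat\sigma_j^2$ and $w=\hat\sigma_i^2/(\hat\tau^2+\hat\sigma_i^2)$. Then $0\le w\le m/(\hat\tau^2+m)\le1$ and $\hat s^2\le\hat\tau^2+m$, so $w\hat s^2\le m$. Hence $w^2(\hat\mu-\hat f_i)^2\le Qw^2\hat s^2\le Qm$. $\square$

# 5 Conclusions

This note derived the theorem of Ker and Ergün from the consistency of the kernel estimates and the order of their estimated variances. Where the density values are not all equal, the empirical Bayes correction is the estimated variance times a ratio that converges in probability to a constant. The rate $n^{-4/5}$ is therefore just the rate of the variance, and no expansion of $\hat\tau^2$ is needed to obtain it. Where all the densities cross, the denominator of that ratio tends to zero and the correction can be of order $n^{-2/5}$.

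## References

[1] Fay, R.E. and R.A. Herriot (1979), Estimates of income for small places: an application of James–Stein procedures to census data, *J. Amer. Statist. Assoc.* 74, 269-277.

[2] Ker, A.P. and A.T. Ergün (2004), Empirical Bayes nonparametric kernel density estimation, Cardon Research Paper 2004-05, University of Arizona.

[3] Lahiri, P. and K. Mukherjee (2007), On the design-consistency property of hierarchical Bayes estimators in finite population sampling, *Ann. Statist.* 35, 724-737.

[4] Parzen, E. (1962), On estimation of a probability density function and mode, *Ann. Math. Statist.* 33, 1065-1076.

[5] Prasad, N.G.N. and J.N.K. Rao (1990), The estimation of the mean squared error of small-area estimators, *J. Amer. Statist. Assoc.* 85, 163-171.

[6] Rao, J.N.K. and I. Molina (2015), *Small Area Estimation*, 2nd ed. (Wiley, Hoboken).

[7] van der Vaart, A.W. (1998), *Asymptotic Statistics* (Cambridge University Press, Cambridge).
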